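# The Impact of Spectrum Concentration on the Value of Unlicensed Access: A Sharp $1-1/e$ Cap for $\alpha$-Fair HetNets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free unlicensed access adds capacity to a wireless market. It also changes where revenue-maximizing providers use their licensed spectrum, and total welfare can fall. We determine how concentrated licensed holdings must be for this to happen. The providers share a fixed technology, described by an arbitrary convex capacity region over any number of user classes, and sell rate to each class at a market-clearing price. Users have weighted $\alpha$-fair utilities with $0<\alpha<1$. Within a class, the weights are equal or their logarithms have a log-concave density. We find an explicit cap on the largest share of licensed spectrum under which adding any amount of unlicensed capacity strictly raises welfare, at every pure equilibrium of every such network. The cap equals $1$ for $\alpha\le1/2$, decreases to $1-1/e$ as $\alpha\to1$, and cannot be raised for any $\alpha$. We also find the exact threshold for networks that serve the classes in separate bands, such as the macro-/small-cell model of Chen, Berry, Honig and Subramanian. It decreases to about $0.844$.

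## I. Introduction

When a regulator opens an unlicensed band next to an existing licensed allocation, users gain a free service and no license holder loses spectrum. Nevertheless, social welfare can fall. Nguyen et al. [4] found this version of Braess's paradox in a model of price competition with congestion. In a heterogeneous network (HetNet) it can arise in a further way. A service provider (SP) that faces free competition in one part of its network can move licensed bandwidth to or from the other parts.

Chen, Berry, Honig and Subramanian [1] studied this response in a network of macro-cells and small-cells whose users have a common $\alpha$-fair utility. Without unlicensed spectrum their market is efficient [2]. With it, the SPs in general misallocate bandwidth. A monopolist may even take bandwidth from mobile users in order to compete for the users who have WiFi.

This raises the question of when the new capacity makes up for the misallocation it causes. Neither effect obviously dominates. With identical users, congestion dissipates the value of the first unit of free capacity, so the gain and the loss are both of second order.

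In this paper we answer the question for networks of arbitrary structure. From [1] we keep per-unit market-clearing prices, equal sharing of the free band, a common parameter $\alpha\in(0,1)$, and a fixed technology common to the SPs. We replace the two tiers by any number of separately priced user classes and any convex capacity region. We also allow users in a class to have different private weights, whose logarithms have a log-concave density. Our main results, which concern pure equilibria, are as follows.

1. *A spectrum cap for all networks:* There is an explicit number $\beta^*(\alpha)>1-1/e$ with the following property. If no SP holds more than a share $\beta^*(\alpha)$ of the licensed spectrum, then every equilibrium with unlicensed access has higher welfare than a planner could obtain from the licensed spectrum alone. A cap of $63\%$ therefore suffices for every $\alpha$.

2. *Sharpness of the cap:* For every larger share there is a network with at most three classes, and a division of the remaining spectrum, in which unlicensed access lowers welfare. Since $\beta^*(\alpha)\to1-1/e$ as $\alpha\to1$, no larger constant works for all $\alpha$.

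3. *Separate bands:* Suppose that each class is served in its own band, as in [1]. For every ownership profile, a loss is possible exactly when the largest share exceeds a second threshold $\beta^\circ(\alpha)$, which decreases to about $0.844$. Under a monopoly with $\alpha$ near $1$, the loss can exceed that from discarding almost all of the licensed band.

4. *Amount of unlicensed bandwidth:* Suppose that users within each class are identical. With two or more equal SPs, welfare is nondecreasing in the unlicensed bandwidth in every network. Also, under the cap $1-1/e$, the market implements every efficient allocation that serves each class by only one type of access.

Related work on unlicensed access in the congestion model includes [4], [5]. Small-cell restrictions and investment in the two-tier model are studied in [3]. Mekonnen [6] considers firms competing with a free rationed service in a single market with unit demands. He shows that welfare can fall and gives conditions under which all buyers gain. Efficiency losses in Cournot markets are bounded in [7], and a paradox in linked Cournot markets is quantified in [8]. We know of no earlier condition on ownership that makes unlicensed access beneficial in every network.

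There is also a parallel with international trade, since with identical users the free band acts like a foreign supplier whose revenue is not counted. For price-taking SPs our comparison reduces to the classical gains-from-trade argument [9]. Lerner [10] observed that equal markups do not misallocate a fixed resource. Losses from trade under market power appear in [11], and through unequal markups in [12]. Our proof adds weighted first-order conditions and then bounds each class separately, in the manner of local smoothness [13]. The new steps are the sharp inequality in Lemma 3, the treatment of private weights in Lemma 1, and the matching construction.

Section II gives the model and Section III characterizes its equilibria. Section IV contains the cap and its sharpness. Separate bands are treated in Section V and the amount of unlicensed bandwidth in Section VI. Section VII concludes, and the proofs are in the appendices.

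## II. System Model

### A. Network Model

There are $N\ge1$ SPs and $J$ classes of non-atomic users. A class is a group that can be charged its own price, such as the mobile users or the users at one hot spot.

The whole licensed band can deliver any vector of total rates in a *capacity region* $\mathcal X\subset\mathbb R_+^J$. We assume only that $\mathcal X$ is compact and convex and contains a strictly positive vector. For example, if bandwidth can be divided among several reuse patterns of interfering cells, then $\mathcal X$ is the convex hull of their rate vectors.

SP $i$ holds a share $\beta_i>0$ of the band, with $\sum_i\beta_i=1$, and can supply any $x_i\in\beta_i\mathcal X$. We write
$$\beta=\max_i\beta_i,\qquad Q_j=\sum_i x_{ij}.$$
The unlicensed (WiFi) network offers class $j$ a total rate $c_j\ge0$.

A network has *separate bands* if $\mathcal X=\{q\ge0:\sum_jq_j/\lambda_j\le1\}$ for some $\lambda_j>0$. The *two-tier model* of [1] has a mobile class and a fixed class. In the notation used there, $\lambda=(BR_0,\lambda_SBR_0)$ with $\lambda_S>1$, and $c=(0,C_U)$.

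### B. Market Model

Licensed service is sold to class $j$ at a price $p_j$ per unit rate. WiFi is free, and $c_j$ is divided equally among the users of class $j$ who choose it. Each user takes one service.

The price $p_j$ is the one at which licensed demand equals $Q_j$. Market clearing is derived from price competition for the two-tier model in [1, Thms. 1 and 5]. Here it is part of the model.

### C. User Optimization

A user with weight $\theta>0$ obtains utility $\theta r^{1-\alpha}/(1-\alpha)$ from rate $r$, where $\alpha\in(0,1)$. We assume throughout that in each class either all weights are equal or $\ln\theta$ has a log-concave density. We also assume that the integral $A_j$ of $\theta^{1/\alpha}$ over the users of class $j$ is positive and finite. This allows lognormal, uniform, gamma and Pareto weights, the last with index above $1/\alpha$. By *identical users* we mean that weights are equal within each class.

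At price $p$ a licensed user buys rate $r=(\theta/p)^{1/\alpha}$ and has net payoff $\frac{\alpha}{1-\alpha}pr$. Each user compares this with the utility of WiFi. Without WiFi, the demand of class $j$ and the largest sum utility it can obtain from total rate $q_j$ are
$$D_j(p)=A_jp^{-1/\alpha},\qquad U_j(q_j)=\frac{A_j^\alpha q_j^{1-\alpha}}{1-\alpha}.$$

### D. Service Provider Optimization

SP $i$ chooses $x_i\in\beta_i\mathcal X$ to maximize its revenue $\sum_jp_jx_{ij}$, taking into account its effect on prices. An *equilibrium* is a pure Nash equilibrium of this game.

Social welfare $\mathrm{SW}=\sum_j\mathrm{SW}_j$ is the sum utility of all users. We compare it with the most that a planner can obtain from the licensed band alone:
$$\mathrm{SW}_L=\max_{q\in\mathcal X}U(q),\qquad U(q)=\sum_jU_j(q_j).$$

## III. User Association and Market Equilibrium

We first consider one class and drop its index. As in [1, Lemma 1], let $\kappa=\alpha^{1/(1-\alpha)}$.

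**Lemma 1 (User Association).** *For $Q>0$ there is a unique market-clearing price $p=P(Q)$, and $P$ is continuously differentiable and decreasing. Let $P(0)$ be its limit at zero. Put*
$$s=\frac{Q}{D(p)},\qquad \eta=-\frac{QP'(Q)}{\alpha P(Q)},$$
*with $s=\eta=0$ if $Q=0$ and $P(0)<\infty$. Whenever the price is finite, the following hold.*

1. *$s\le\eta\le1$, and $\eta<1$ if $c>0$. Moreover, $\eta$ is nondecreasing in $Q$.*
2. *The sum utility of the class is at least*
$$pD(p)\Big[\frac{\alpha}{1-\alpha}+s+\alpha\eta(\eta-s)\Big].\tag{1}$$
3. *If the users are identical or $c=0$, then $P(Q)=A^\alpha(Q+c/\kappa)^{-\alpha}$, $\eta=s$, and the sum utility equals (1).*

The number $\eta$ measures the market power left to the SPs. Private weights raise it above $s$, because the users who stay with the SPs are those least attracted by WiFi. They also give the WiFi users an extra surplus. The last term in (1) bounds this surplus from below in terms of the extra market power.

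Let $\pi_{ij}=x_{ij}/Q_j$, with $\pi_{ij}=\beta_i$ if $Q_j=0$. The marginal revenue of SP $i$ in class $j$ is
$$m_{ij}=p_j(1-\alpha\sigma_{ij}),\qquad \sigma_{ij}=\eta_j\pi_{ij}.$$

**Proposition 1 (Equilibrium).** *An equilibrium exists. A profile is an equilibrium if and only if all prices are finite and*
$$m_i\cdot(x_i-\beta_iq)\ge0\quad\text{for all } i \text{ and all } q\in\mathcal X.\tag{2}$$
*It is unique if the users are identical or $c=0$. If $c=0$, its welfare is $\mathrm{SW}_L$.*

Thus $\mathrm{SW}_L$ is also the welfare of the market before the unlicensed band is opened.

In [1], fixed users may also buy macro-cell service, but in equilibrium they do not [1, Thms. 2 and 6]. For the two-tier model, (2) gives the first-order conditions found there, so the two equilibria coincide.

## IV. Social Welfare in General Networks

For $\alpha\le1/2$ set $\beta^*(\alpha)=1$. For $\alpha>1/2$ let $\beta^*(\alpha)$ be the solution $\beta\in(0,1)$ of
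$$\Big(1-\frac{\alpha\beta(1-\beta)}{1-\alpha\beta}\Big)^{1-\alpha}\Big(1+\frac{(1-\alpha)(1-\beta)}{1-\alpha\beta}\Big)^{\alpha}=1.\tag{3}$$

**Lemma 2.** *For $\alpha>1/2$, equation (3) has exactly one solution in $(0,1)$. Its left side exceeds $1$ on $(0,\beta^*)$ and is less than $1$ on $(\beta^*,1)$. The solution is strictly decreasing in $\alpha$ and tends to $1-1/e$ as $\alpha\to1$.*

**Theorem 1 (Spectrum Cap).** *In the model of Section II, suppose that $\beta\le\beta^*(\alpha)$. Then for every capacity region and every $c\ne0$, every equilibrium satisfies*
$$\mathrm{SW}>\mathrm{SW}_L.$$
*In particular, this holds for all $\alpha\in(0,1)$ if $\beta\le1-1/e$.*

**Theorem 2 (Sharpness).** *Let $\alpha>1/2$ and $\beta^*(\alpha)<\beta<1$. There is a network with three classes of identical users, and WiFi in only one class, with the following property. If one SP has share $\beta$ and all other shares are sufficiently small, then the unique equilibrium has $\mathrm{SW}<\mathrm{SW}_L$.*

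The remaining case $\beta=1$ is covered by Theorem 3 below.

To prove Theorem 1, we divide condition (2) for SP $i$ by $1-\alpha\beta_i$ and sum over the SPs. This factor is the SP's ratio of marginal revenue to price in the market without WiFi. The sum eliminates the capacity region and leaves one inequality per class. To state it, let
$$\psi(\rho)=\frac{\alpha}{1-\alpha}+\rho-\frac{\rho^{1-\alpha}}{1-\alpha}.$$
This function is convex and satisfies $\psi(1)=\psi'(1)=0$.

**Lemma 3.** *Suppose that $\beta\le\beta^*(\alpha)$. For all $\rho\ge0$ and all $\sigma_i\ge0$ with $\sum_i\sigma_i\le1$,*
$$\psi(\rho)+\alpha\sum_i\frac{(\sigma_i-\beta_i\rho)(\sigma_i-\beta_i)}{1-\alpha\beta_i}\ge0.\tag{4}$$
*The inequality is strict unless $\sigma_i=\beta_i$ for all $i$.*

The case that determines the cap is $\sigma=(1,0,\dots,0)$. It describes a class with no WiFi that is served only by the largest SP. In the network of Theorem 2, the same transmission modes serve classes 1 and 2. WiFi in class 2 leads the small SPs to abandon those modes, and hence class 1 as well. The large SP is left as a monopolist in class 1 and undersupplies it.

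## V. Social Welfare with Separate Bands

Separate bands exclude this mechanism, and the threshold is higher. Define
$$\Xi(v)=\frac1v\int_0^v(1+\alpha w)^{-1/\alpha}\,dw,\qquad \beta^\circ(\alpha)=\inf_{v>0}\frac{v+\Xi(v)}{1+\alpha v}.$$

**Theorem 3 (Separate Bands).** *Fix $\alpha$ and any shares $\beta_1,\dots,\beta_N$.*

1. *If $\beta\le\beta^\circ(\alpha)$, then every equilibrium of every network with separate bands has $\mathrm{SW}\ge\mathrm{SW}_L$.*
2. *If $\beta>\beta^\circ(\alpha)$, then $\mathrm{SW}<\mathrm{SW}_L$ in some instance of the two-tier model with all weights equal to one.*

*The threshold equals $1$ exactly when $\alpha\le1/2$. It is nonincreasing in $\alpha$, and as $\alpha\to1$ it tends to*
$$\inf_{x>0}\frac{x+x^{-1}\ln(1+x)}{1+x}\approx0.844.$$

Approximate values of the two thresholds are as follows.

| $\alpha$ | $\le0.5$ | $0.6$ | $0.75$ | $0.9$ | $\to1$ |
|---|---|---|---|---|---|
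| All networks, $\beta^*$ | 1 | 0.91 | 0.79 | 0.69 | 0.632 |
| Separate bands, $\beta^\circ$ | 1 | 0.99 | 0.95 | 0.89 | 0.844 |

It is observed in [1] that a monopolist facing WiFi starves its macro-cells as $\alpha\to1$. The resulting loss is unbounded when measured in bandwidth. Note that $\delta^{1-\alpha}\mathrm{SW}_L$ is the welfare of a market with no WiFi and only a fraction $\delta$ of the licensed band.

**Proposition 2 (Monopoly Loss).** *Consider the two-tier model with one SP, unit masses and weights, $BR_0=1$, $C_U=\kappa$, and fixed $\lambda_S$. For every $\delta>0$, we have $\mathrm{SW}<\delta^{1-\alpha}\mathrm{SW}_L$ when $\alpha$ is close enough to $1$.*

## VI. The Amount of Unlicensed Bandwidth

Theorem 1 compares a given unlicensed band with none. With equal shares, any two bandwidths can be compared.

**Theorem 4 (Monotonicity).** *Suppose that users are identical, $\beta_i=1/N$, and $c=B_Uc^0$ for a fixed $c^0\ge0$. If $N\ge2$, or if $N=1$ and $\alpha\le1/2$, then equilibrium welfare is nondecreasing in $B_U$ for every capacity region.*

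By Theorem 3, the conclusion fails for $N=1$ and $\alpha>1/2$.

Now suppose that unlicensed bandwidth must be taken from the licensed band. Under the cap, Theorem 1 shows that making a fraction $f<1$ of the band unlicensed retains at least a fraction $(1-f)^{1-\alpha}$ of the all-licensed welfare. The constant $1-1/e$ also appears when the efficient split of [1, Sec. VII] is extended to general networks.

**Proposition 3 (Efficient Split).** *Suppose that users are identical and $\beta\le(1-\kappa^\alpha)/\alpha$, which holds whenever $\beta\le1-1/e$. Let $q^*$ maximize $U(q+c)$ over $\mathcal X$. If $q^*_jc_j=0$ for all $j$, then $x_i=\beta_iq^*$ is the equilibrium, and its welfare is the planner's optimum $U(q^*+c)$.*

## VII. Conclusion

For $\alpha$-fair markets with a common fixed technology and log-concave log-weights, we have found the largest spectrum cap that guarantees a gain from unlicensed access. A regulator can check it without knowing the topology, the user densities, or the efficiency of WiFi. The cap $1-1/e$ does not even require knowledge of $\alpha$.

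The guarantee compares opening a band with leaving it unused. It does not say that opening the band is better than licensing it. Appendix G shows that the guarantee can fail even with many equal SPs if the weights have an arbitrary distribution, or if capacity is purchased rather than fixed. For general capacity regions, Theorem 2 uses many small rivals, and we have not determined the exact threshold for a prescribed number of SPs.

## Appendix A: Proof of Lemma 1

Write $\omega=\theta^{1/\alpha}$ and $\xi=p^{-1/\alpha}$, and let $R$ be the WiFi rate per user. The licensed payoff is $\frac{\alpha}{1-\alpha}\omega\xi^{1-\alpha}$ and the WiFi payoff is $\frac1{1-\alpha}\omega^\alpha R^{1-\alpha}$. So WiFi is weakly preferred exactly when $\kappa\omega\xi\le R$.

Sum utility equals total net payoff plus revenue. Hence it equals $pD(p)[\frac{\alpha}{1-\alpha}+s]$ plus the surplus of the WiFi users over their licensed payoffs.

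If $c=0$, then $Q=A\xi$. If $c>0$ and users are identical, they are indifferent between the services, which gives $Q=A\xi-c/\kappa$. In both cases the extra surplus is zero and all claims follow.

Now let $c>0$, and let $f$ be the log-concave mass density of $\ln\omega$. Define
$$F(z)=\int_{-\infty}^zf(w)\,dw,\qquad T(z)=\int_z^\infty e^wf(w)\,dw.$$
The left and right tail integrals of an integrable log-concave function are log-concave [14], so $F$ and $T$ are log-concave.

*1. Prices.* WiFi is used by those with $\ln\omega\le z$, for a threshold $z$ that satisfies
$$\kappa\xi e^zF(z)=c,\qquad Q=\xi T(z).$$
As $z$ increases through the interior of the support of $f$, both $\xi$ and $Q$ have continuous negative derivatives, and $Q$ falls from $\infty$ to $0$. This defines $P$. If $Q=0$ and $P(0)$ is finite, everyone weakly prefers WiFi at that price, so (1) holds. Assume from now on that $Q>0$.

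We have $s=T(z)/A$. Put
$$\epsilon=1-s,\qquad n=\frac{e^zf(z)}A,\qquad \Phi=\frac{e^zF(z)}A,\qquad M=\frac{n\Phi}{n+\Phi}.$$
Logarithmic differentiation in $z$ gives
$$\eta=\frac{d\ln\xi}{d\ln Q}=\frac{1+n/\Phi}{1+n/\Phi+n/s}=\frac{s}{s+M}<1.$$
By log-concavity, $M/s=(e^zf/T)/(1+f/F)$ is nondecreasing in $z$. So $\eta$ is nondecreasing in $Q$.

*2. The bound $s\le\eta$.* Let $k=f(z)/F(z)=n/\Phi$. Log-concavity gives $F(w)\le F(z)e^{-k(z-w)}$. Integrating by parts,
$$\epsilon=\Phi-\frac1A\int_{-\infty}^ze^wF(w)\,dw\ge\Phi\frac{k}{1+k}=M.$$
Hence $s+M\le1$ and $\eta\ge s$.

*3. The WiFi surplus.* Since $R=\kappa\xi e^z$, the extra surplus is
$$\alpha p\xi\int_{-\infty}^z\frac{e^{(1-\alpha)(z-w)}-1}{1-\alpha}\,e^wf(w)\,dw\ge\alpha pD(p)\,G,$$
where
$$G=\frac1A\int_{-\infty}^z(z-w)e^wf(w)\,dw=\int_{-\infty}^z\Big(1-\frac{T(w)}A\Big)dw.$$
It remains to prove that $G\ge\eta(\eta-s)$.

From $e^{z-w}\ge1+z-w$ we get $\Phi\ge\epsilon+G$. Log-concavity of $T$ gives $T(w)/A\le\min\{1,se^{(n/s)(z-w)}\}$, and so
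$$G\ge\frac sn\Big(\ln\frac1s-\epsilon\Big)\ge\frac{s\epsilon^2}{2n}.$$
Put $u=G/\epsilon$ and $\ell=(1+u)/(s+2u+2u^2)$. These two bounds give
$$\frac1M=\frac1n+\frac1\Phi\le\frac{2u}{s\epsilon}+\frac1{\epsilon(1+u)}=\frac1{s\epsilon\ell}.$$
Therefore $\eta\le1/(1+\epsilon\ell)$, and
$$\epsilon-M\le\epsilon(1-s\ell)=G\Big(1+\frac{2\epsilon-2u^2}{s+2u+2u^2}\Big)\le G(1+2\epsilon\ell).$$
Since $\eta-s=\eta(\epsilon-M)$, we conclude that
$$\eta(\eta-s)\le G\,\frac{1+2\epsilon\ell}{(1+\epsilon\ell)^2}\le G.\qquad\blacksquare$$

## Appendix B: Proof of Proposition 1

Since $s_j\le1$, revenue in class $j$ is at most $A_j^\alpha Q_j^{1-\alpha}$. Payoffs are therefore continuous, including at $Q_j=0$. By Lemma 1, $m_{ij}$ is a product of two positive nonincreasing functions of $x_{ij}$. So each payoff is concave in the SP's own strategy. A game with such payoffs and compact convex strategy sets has a pure equilibrium [15, Thm. 1].

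If a price is infinite, any SP gains by moving slightly toward a strictly positive vector. If all prices are finite, (2) is the optimality condition for a concave function.

Suppose that users are identical or $c=0$, and let $x\ne x'$ be equilibria. Adding their conditions (2) gives $\sum_i(m_i'-m_i)\cdot(x_i'-x_i)\ge0$. In one class, put $v_i=x_i'-x_i$, $V=\sum_iv_i$ and $Z=Q+c/\kappa$. Along the segment from $x$ to $x'$, the derivative of $\sum_iv_im_i$ is
$$-\frac{\alpha p}{Z}\Big(\|v\|^2+V^2-(1+\alpha)V\,\sigma\cdot v\Big).$$
This is negative when $v\ne0$, because $|\sigma\cdot v|\le\|v\|$ and $1+\alpha<2$. Integrating and summing over classes gives a contradiction.

Finally, let $c=0$ and let $q^*$ maximize $U$. It is strictly positive, since $U_j'(0)=\infty$. At $x_i=\beta_iq^*$ we have $m_i=(1-\alpha\beta_i)\nabla U(q^*)$, so (2) holds. $\blacksquare$

## Appendix C: Proofs of Lemmas 2 and 3 and Theorem 1

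For $h<1/\alpha$, define $\chi$ by $\chi(0)=1/2$ and
$$h^2\chi(h)=\frac{(1-\alpha h)^{1-1/\alpha}-1}{1-\alpha}-h.$$
The second derivative of the right side is $(1-\alpha h)^{-1-1/\alpha}$. Hence $0<\chi(h)<1/2$ for $h<0$. For $0\le h<1/\alpha$ the binomial series gives
$$\chi(h)=\sum_{k\ge0}a_kh^k,\qquad a_0=\frac12,\qquad \frac{a_{k+1}}{a_k}=\frac{1+(k+1)\alpha}{k+3}.\tag{5}$$
Direct minimization, with minimizer $\rho=(1-\alpha h)^{-1/\alpha}$, gives
$$\min_{\rho\ge0}\big[\psi(\rho)+\alpha(1-\rho)h\big]=-\alpha h^2\chi(h).\tag{6}$$
We use the notation
$$\gamma=\frac{\beta}{1-\alpha\beta},\qquad t=\frac{1-\beta}{1-\alpha\beta},\qquad h_0=\beta t=(1-\beta)\gamma,\qquad \Lambda=\beta\gamma\,\chi(h_0).$$
For $0<\beta<1$,
$$(1-\beta)t\,(1-\Lambda)=(1-\beta)t-h_0^2\chi(h_0)=t-\frac{(1-\alpha\beta t)^{1-1/\alpha}-1}{1-\alpha}.\tag{7}$$
So $1-\Lambda$ has the same sign as the logarithm of the left side of (3).

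**Proof of Lemma 2.** The map $\beta\mapsto t$ is a decreasing bijection of $[0,1]$, with $\beta=(1-t)/(1-\alpha t)$. The logarithm of the left side of (3) is
$$L(t)=(1-\alpha)\ln\frac{1-2\alpha t+\alpha t^2}{1-\alpha t}+\alpha\ln\big(1+(1-\alpha)t\big).$$
We have $L(0)=0$, $L(1)=\alpha\ln(2-\alpha)>0$, and
$$L'(t)=\frac{\alpha(1-\alpha)\,t\,\big[1-2\alpha+2(1-\alpha+\alpha^2)t-\alpha t^2\big]}{(1-2\alpha t+\alpha t^2)(1-\alpha t)(1+(1-\alpha)t)}.$$
The bracket is increasing on $[0,1]$, and is negative at $0$ when $\alpha>1/2$. So $L$ first decreases and then increases. This gives the unique root and the stated signs.

For fixed $\beta\in(0,1)$, both $\gamma$ and $h_0$ are strictly increasing in $\alpha$, and every $a_k$ is nondecreasing. So $\Lambda$ is strictly increasing in $\alpha$, and $\beta^*$ is strictly decreasing. As $\alpha\to1$ we have $a_k\to1/(k+2)$ and $h_0\to\beta$. By monotone convergence,
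$$\Lambda\to\frac{-\ln(1-\beta)-\beta}{1-\beta}.$$
This limit is at most $1$ exactly when $\beta\le1-1/e$. $\blacksquare$

**Proof of Lemma 3.** *1. Reduction to one variable.* Put $d_i=\sigma_i-\beta_i$ and $\gamma_i=\beta_i/(1-\alpha\beta_i)\le\gamma$, and let
$$h=\sum_i\gamma_id_i,\qquad K=\sum_i\beta_i\gamma_i,\qquad E=\sum_i\frac{d_i^2}{1-\alpha\beta_i}.$$
Then $K\le\gamma$ and $h=\sum_i\gamma_i\sigma_i-K\le\gamma-K$. Also $h<1/\alpha$, because $1-\alpha h=\sum_i\gamma_i(1-\alpha\sigma_i)>0$.

The left side of (4) equals $\psi(\rho)+\alpha(1-\rho)h+\alpha E$. By (6) it is at least $\alpha(E-h^2\chi(h))$. This settles the case $h=0$. The Cauchy–Schwarz inequality gives $h^2\le KE$, so it suffices to show that
$$K\chi(h)<1\quad\text{when } h\ne0.\tag{8}$$
If $h>0$, then $K<\gamma$, so there are at least two SPs. In that case $\beta<1$ and $K>\beta\gamma$, and hence $h<h_0$.

*2. The case $\alpha\le1/2$.* Here $\gamma\le2$, which gives (8) for $h<0$. If $h>0$, then $h<\gamma<2$. All ratios in (5) are at most $1/2$, so $\chi(h)\le1/(2-h)$. Thus $K\chi(h)\le(\gamma-h)/(2-h)<1$.

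*3. The case $\alpha>1/2$.* The ratios in (5) increase with $k$ and exceed $1/2$. Therefore
$$a_la_{k-l}\le a_0a_k<a_{k+1}\qquad(0\le l\le k).$$
Summing over $l$ shows that each coefficient of $\chi'$ exceeds the corresponding coefficient of $\chi^2$. So $H(h)=h+1/\chi(h)$ is strictly decreasing on $[0,1/\alpha)$.

By Lemma 2 and (7), the hypothesis $\beta\le\beta^*$ says that $\Lambda\le1$. Since $\beta\gamma=\gamma-h_0$, this is the inequality $\gamma\le H(h_0)$. In particular $\gamma<H(0)=2$, which gives (8) for $h<0$. For $0<h<h_0$,
$$K\le\gamma-h\le H(h_0)-h<H(h)-h=\frac1{\chi(h)}.\qquad\blacksquare$$

**Proof of Theorem 1.** Fix an equilibrium and any $q\in\mathcal X$. Put $\mu_j=p_jD_j(p_j)>0$ and $\rho_j=q_j/D_j(p_j)$, so that $U_j(q_j)=\mu_j\rho_j^{1-\alpha}/(1-\alpha)$. Dividing (2) by $1-\alpha\beta_i$ and summing over $i$ gives
$$\sum_j\mu_j\Gamma_j\ge0,\qquad \Gamma_j=\sum_i\frac{1-\alpha\sigma_{ij}}{1-\alpha\beta_i}\,(s_j\pi_{ij}-\beta_i\rho_j).\tag{9}$$
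Consider one class and drop its index on the right below. We use (1), and then the identities
$$\frac{1-\alpha\sigma_i}{1-\alpha\beta_i}=1-\alpha\frac{\sigma_i-\beta_i}{1-\alpha\beta_i},\qquad s\pi_i=\sigma_i-(\eta-s)\pi_i.$$
This gives
$$\begin{aligned}\frac{\mathrm{SW}_j-U_j(q_j)}{\mu_j}&\ge\psi(\rho)+s-\rho+\alpha\eta(\eta-s)\\
&=\Gamma+\Big[\psi(\rho)+\alpha\sum_i\frac{(\sigma_i-\beta_i\rho)(\sigma_i-\beta_i)}{1-\alpha\beta_i}\Big]+\alpha(\eta-s)\Big[\eta-\sum_i\pi_i\frac{\sigma_i-\beta_i}{1-\alpha\beta_i}\Big].\end{aligned}$$
The last term is nonnegative, because $\eta\ge s$ and $(\sigma_i-\beta_i)/(1-\alpha\beta_i)\le\sigma_i\le\eta$. The first bracket is nonnegative by Lemma 3, because $\sum_i\sigma_i=\eta\le1$. It is positive in any class with $c_j>0$, where $\eta<1$.

Multiplying by $\mu_j$, summing, and using (9), we obtain $\mathrm{SW}>U(q)$. Now take $q$ to maximize $U$. $\blacksquare$

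## Appendix D: Proof of Theorem 2

Keep the notation of Appendix C, and let $\rho=(1-\alpha h_0)^{-1/\alpha}$. By (6), (7) and Lemma 2,
$$\Delta:=\psi(\rho)-\alpha t(\beta\rho-1)=\alpha(1-\beta)t(1-\Lambda)<0.$$
Since $\psi\ge0$, we have $\beta\rho>1$. Also $\beta>1-1/e>1/2$.

*1. The network.* Fix $0<\epsilon<-\Delta$. For large $M$ put
$$u=(1-\alpha t)(\rho-1/\beta)+\epsilon,\qquad w=M+\epsilon,\qquad \tau=M^3-\beta u-(1-\beta)w.$$
Let $\mathcal X$ consist of the nonnegative vectors dominated by a convex combination of the three modes
$$a=(1/\beta,\ M-\rho,\ \tau+u),\qquad b=(0,\ 0,\ \tau+w),\qquad q=(\rho,\ M-\rho,\ \tau).$$
All weights equal one, and the class masses are $A=(1,M,M^3)$. Only class 2 has WiFi, with $c_2=\kappa(M-\beta(M-\rho))$.

Let SP 1 have share $\beta$ and play $\beta a$. Let every other SP play $\beta_ib$. Then $Q+c/\kappa=A$, so all prices equal one.

*2. The large SP.* Its marginal revenues are
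$$m_1=\big(1-\alpha,\ \ 1-\alpha\beta+\alpha\beta\rho/M,\ \ 1-\alpha\beta+O(M^{-2})\big).$$
Using $(1-\alpha\beta)(1-\alpha t)=1-\alpha$, we find that as $M\to\infty$,
$$m_1\cdot(a-q)\to(1-\alpha\beta)\epsilon>0,\qquad m_1\cdot(a-b)\to\alpha\rho(2\beta-1)>0.$$
Since $m_1>0$, condition (2) holds for SP 1 when $M$ is large.

*3. The small SPs.* With $\mathbf 1=(1,1,1)$,
$$\mathbf 1\cdot(b-q)=\epsilon>0,\qquad \mathbf 1\cdot(b-a)=\alpha t(\rho-1/\beta)>0.\tag{10}$$
For fixed $M$, the vector $m_i=(1,1,1-\alpha\beta_ib_3/M^3)$ tends to $\mathbf 1$ as $\beta_i\to0$. So (2) holds for every sufficiently small SP. By Proposition 1 the profile is the unique equilibrium.

*4. Welfare.* By Lemma 1,
$$\mathrm{SW}-U(q)=\sum_jA_j\psi(q_j/A_j)+\mathbf 1\cdot(Q-q).$$
Since $\psi(1+x)=O(x^2)$, classes 2 and 3 contribute $O(1/M)$ to the sum. By (10), the last term is $\epsilon-\alpha t(\beta\rho-1)$. Hence
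$$\mathrm{SW}-U(q)=\Delta+\epsilon+O(1/M).$$
This does not depend on how the small shares are divided, and it is negative for large $M$. Finally, $U(q)\le\mathrm{SW}_L$. $\blacksquare$

## Appendix E: Proofs of Results in Section V

**Proof of Theorem 3.** Measuring the rate of class $j$ in units of $\lambda_j$ only rescales $A_j$ and $c_j$, so we may take $\lambda_j=1$. Put $\Xi(0)=1$. We use
$$v\,\Xi(v)=\frac{1-(1+\alpha v)^{1-1/\alpha}}{1-\alpha},\qquad \Xi(v)\ge1-\frac v2\ge1+\alpha v-2v,\tag{11}$$
where the first inequality follows from $(1+\alpha w)^{-1/\alpha}\ge1-w$.

*1. Sufficiency.* By (2), each SP uses all its bandwidth, and uses it only where its marginal revenue attains its maximum $\nu_i$. Thus $\alpha\sigma_{ij}=(1-\nu_i/p_j)^+$.

Let $\bar p$ solve $\sum_i(1-\nu_i/\bar p)^+=\alpha$, and put $b_i=(1-\nu_i/\bar p)^+/\alpha$, so that $\sum_ib_i=1$. Since $\sum_i\sigma_{ij}\le1$, we have $p_j\le\bar p$. Writing $\bar p=p_j(1+\alpha v_j)$ with $v_j\ge0$, we obtain
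$$\sigma_{ij}=\big(b_i(1+\alpha v_j)-v_j\big)^+.$$
Let $b_k$ be the largest $b_i$. In every class with $Q_j>0$ we have $\sigma_{ij}/\sigma_{kj}\le b_i/b_k$ for all $i$, so $\pi_{kj}\ge b_k$. Hence
$$b_k\le\sum_j\pi_{kj}Q_j=\beta_k\le\beta^\circ.$$

We claim that $\sum_i\sigma_{ij}\le\Xi(v_j)$. If at most one term is positive, this follows from the definition of $\beta^\circ$. Otherwise the sum is at most $1+\alpha v_j-2v_j$, and (11) applies. Therefore $s_j\le\eta_j\le\Xi(v_j)$.

For $q\in\mathcal X$ we have $\sum_jq_j\le1=\sum_jQ_j$. With $\mu_j=p_jD_j(p_j)$, maximizing term by term gives
$$U(q)\le\sum_j\big[U_j(q_j)-\bar pq_j+\bar pQ_j\big]\le\sum_j\mu_j\Big[\frac{\alpha}{1-\alpha}(1+\alpha v_j)^{1-1/\alpha}+(1+\alpha v_j)s_j\Big].$$
By (1) and (11),
$$\mathrm{SW}-U(q)\ge\sum_j\alpha\mu_jv_j\big(\Xi(v_j)-s_j\big)\ge0.$$

*2. Necessity.* Let $\beta_1=\beta>\beta^\circ$. Choose $v>0$ such that $\sigma:=\beta(1+\alpha v)-v>\Xi(v)$. Then $0<\sigma<\beta$. Every other SP has $\beta_i(1+\alpha v)<v$, since otherwise $\sigma\le1+\alpha v-2v$, contrary to (11).

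For small $\epsilon>0$, let SP 1 supply $\epsilon\sigma$ to class 2, and let all other bandwidth go to class 1. Let $b_i$ be the resulting shares in class 1, and set
$$p=\frac{1-\alpha b_1}{1-\alpha\sigma},\qquad A=(1-\epsilon\sigma,\ \epsilon p^{1/\alpha}),\qquad c=(0,\ \kappa\epsilon(1-\sigma)).$$
The prices are $(1,p)$, and SP 1 has equal marginal revenues in the two classes. As $\epsilon\to0$, we have $b_i\to\beta_i$ and $p\to1/(1+\alpha v)$. This limit is less than $1-\alpha\beta_i$ for $i\ne1$. So the profile is the equilibrium for small $\epsilon$.

For the feasible vector $q=(1-A_2,A_2)$,
$$\frac{U(q)-\mathrm{SW}}{\epsilon}=\sigma(1-p)-\frac{\alpha}{1-\alpha}\big(p-p^{1/\alpha}\big)+O(\epsilon)\ \to\ \frac{\alpha v}{1+\alpha v}\big(\sigma-\Xi(v)\big)>0.$$
Undoing the change of units gives an instance with unit weights, suitable masses, and any prescribed $\lambda_S>1$.

*3. The threshold.* We have $\Xi(v)=1-v/2+O(v^2)$. Together with (11), this shows that $\beta^\circ=1$ exactly when $\alpha\le1/2$. With $x=\alpha v$, the ratio defining $\beta^\circ$ is
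$$\frac1{1+x}\Big(\frac x\alpha+\frac1x\int_0^x(1+w)^{-1/\alpha}dw\Big).$$
The derivative of the parenthesis with respect to $1/\alpha$ is at least $x/2$. So the ratio decreases in $\alpha$, and the limit of its infimum is the infimum of its limit. $\blacksquare$

**Proof of Proposition 2.** Prices are finite, so $Q_1>0$. We have $p_2=(Q_2+1)^{-\alpha}$ and $Q_2\le\lambda_S$. Condition (2) gives
$$(1-\alpha)Q_1^{-\alpha}\ge\lambda_Sp_2(1-\alpha s_2)\ge\frac{\lambda_S}{(1+\lambda_S)^2}.$$
Hence $Q_1\to0$ as $\alpha\to1$. By Lemma 1,
$$\mathrm{SW}-\frac2{1-\alpha}\le\frac{Q_1^{1-\alpha}-1}{1-\alpha}+\frac{(1+\lambda_S)^{1-\alpha}-1}{1-\alpha}\to-\infty.$$
On the other hand, $\delta^{1-\alpha}\mathrm{SW}_L\ge U(\delta/2,\delta\lambda_S/2)=\frac2{1-\alpha}+O(1)$. $\blacksquare$

## Appendix F: Proofs of Results in Section VI

**Proof of Theorem 4.** By uniqueness, all SPs play $Q/N$. Their common marginal revenue is $m_j=p_j(1-\alpha s_j/N)$, and $Q$ maximizes $m\cdot q$ over $\mathcal X$. In particular, any two equilibria satisfy
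$$(m-m')\cdot(Q-Q')\ge0.\tag{12}$$
Put $Z_j=Q_j+c_j/\kappa$, $a=N-\alpha\ge1/2$, and $r_j=N+1-(1+\alpha)s_j\in[a,a+2]$.

*1. Regularity.* Let $q^0\in\mathcal X$ be strictly positive. Then
$$(1-\alpha)\,p\cdot q^0\le m\cdot q^0\le m\cdot Q\le\sum_jA_j^\alpha Q_j^{1-\alpha}.$$
So prices are uniformly bounded, and each $Z_j$ is bounded away from zero.

Restrict $B_U$ to a bounded interval. On the segment joining two equilibrium pairs $(Q,B_U)$, the derivative $\partial m_j/\partial Q_j=-\alpha p_jr_j/(NZ_j)$ is at most a negative constant, and $\partial m_j/\partial B_U$ is bounded. Then (12) shows that $Q$, and hence $m$ and $\mathrm{SW}$, are Lipschitz in $B_U$.

*2. The derivative.* Let a dot denote $B_U\,d/dB_U$ at a point $B_U>0$ where $Q$ is differentiable. Since $Q$ maximizes $m\cdot q$, we have $m\cdot\dot Q=0$. By (12), $\dot m\cdot\dot Q\ge0$.

With $\mu_j=p_jZ_j$, $e_j=1-s_j$ and $v_j=\dot Q_j/Z_j$, these two relations read
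$$\sum_j\mu_j(a+\alpha e_j)v_j=0,\qquad \sum_j\mu_j\big[r_jv_j^2+(r_j-1)e_jv_j\big]\le0.$$
By Lemma 1, the dot derivative of $\mathrm{SW}$ is $\sum_j\mu_j[v_j+\alpha e_j(v_j+e_j)]$. By the two relations, this is at least
$$\frac\alpha a\sum_j\mu_j\big[ae_j^2+(a+r_j-2)e_jv_j+r_jv_j^2\big].$$
Now $(\sqrt{r_j}-\sqrt a)^2\le r_j-a\le2$ and $(\sqrt{r_j}+\sqrt a)^2\ge4a\ge2$. Together these say that $|a+r_j-2|\le2\sqrt{ar_j}$, so every bracket is nonnegative. A Lipschitz function with almost everywhere nonnegative derivative is nondecreasing. $\blacksquare$

**Proof of Proposition 3.** Let $p^*=\nabla U(q^*+c)$, so that $q^*$ maximizes $p^*\cdot q$ over $\mathcal X$. Consider the profile $x_i=\beta_iq^*$.

If $c_j=0$, then $m_{ij}=(1-\alpha\beta_i)p_j^*$. If $c_j>0$, then $q^*_j=0$ and $m_{ij}=\kappa^\alpha p_j^*\le(1-\alpha\beta_i)p^*_j$. Hence for $q\in\mathcal X$,
$$m_i\cdot q\le(1-\alpha\beta_i)\,p^*\cdot q\le(1-\alpha\beta_i)\,p^*\cdot q^*=m_i\cdot q^*,$$
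which is (2). All users in a class receive the same rate, so $\mathrm{SW}=U(q^*+c)$.

Finally, $\ln\alpha\le\alpha-1$ and convexity give $\kappa^\alpha\le e^{-\alpha}\le1-\alpha(1-1/e)$. $\blacksquare$

## Appendix G: The Role of Two Assumptions

*Arbitrary weights.* Take any $\alpha$, any number $N$ of equal SPs, and $\mathcal X=\{q\ge0:q_1+q_2\le1\}$. Each class has a unit mass of users of weight one. Class 2 also has a unit mass of users of small weight $\theta_0$, and $c=(0,\kappa y)$ with $y$ slightly above $1/2$.

The low-weight users always choose WiFi, and on $[0,1]$,
$$P_2(Q)=\min\{Q^{-\alpha},((Q+y)/2)^{-\alpha}\}.$$
Revenue is concave. At the symmetric profile with $Q=(1-y,y)$, the one-sided marginal revenues in class 2 are $y^{-\alpha}(1-\alpha/N)$ and $y^{-\alpha}(1-\alpha/(2N))$. The marginal revenue in class 1 is $(1-y)^{-\alpha}(1-\alpha/N)$, which lies between them. So the profile is an equilibrium.

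As $\theta_0\to0$, its welfare tends to $(y^{1-\alpha}+(1-y)^{1-\alpha})/(1-\alpha)$. This is less than $2^\alpha/(1-\alpha)\le\mathrm{SW}_L$.

*Purchased capacity.* Let $N\ge2$ SPs buy capacity at unit cost for one class of identical users with $A=1$. The symmetric equilibrium with $Q>0$ has $p(1-\alpha s/N)=1$. Welfare net of cost is
$$\alpha\Big(1-\frac{\alpha s}N\Big)^{1/\alpha-1}\Big(\frac1{1-\alpha}+\frac{s^2}N\Big).$$
Its logarithmic derivative at $s=1$ is
$$(1-\alpha)\Big(\frac2{N+1-\alpha}-\frac1{N-\alpha}\Big)>0.$$
A small unlicensed band moves $s$ just below $1$, and therefore lowers net welfare.
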